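\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Stepsize Optimality in Adaptive Gradient-Based Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the theorem of Wang, Ballotta, Carli, Cao and Schenato that, on a quadratic cost, the stepsize built from the smallest and largest observed curvatures tends to the optimal constant stepsize.
The original proof rests on finding the limiting direction of the iterates.
We replace that analysis with a single one-step inequality: if the stepsize had any other limit, the norm of the gradient would eventually fall below the magnitude of one of its own coordinates.
The proof involves only the two extreme eigenvalues.
We also show that exactly two values of the initial stepsize must be excluded.
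\end{abstract}

\end{frontmatter}

\section{Introduction}
The speed of gradient descent is governed by its stepsize.
For a quadratic cost whose Hessian has extreme eigenvalues $\mu$ and $L$, the best constant choice is $\alpha^*=2/(\mu+L)$.
These eigenvalues are rarely available, so it is natural to look for rules that learn $\alpha^*$ from the iterates.

Many stepsize rules use curvature measured along the trajectory.
\cite{bb} and \cite{adgd} obtain it from two consecutive gradients, while \cite{hu} use ratios of residual norms.
For a quadratic cost with Hessian $H$ and gradients $g_k$, \cite{daiyang} showed that the stepsize $\|g_k\|/\|Hg_k\|$ tends to $\alpha^*$ when the two extreme components of the initial gradient are nonzero; see also \citet[Lemma~2.1]{huang}.
The study of such methods through the normalized squared components of the gradient goes back to \cite{akaike}.

The work closest to ours is that of \cite{wang}.
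They introduced adaptive optimal gradient descent (AdOGD), which replaces $\mu$ and $L$ in $\alpha^*$ by the running minimum and maximum of a local curvature estimate.
Their main result, Theorem~8, states that this stepsize tends to $\alpha^*$.
Their proof, the only one we know, rests on a power-method analysis with varying stepsizes (their Lemma~4).
That analysis isolates the dominant eigenspace, compares every other mode with it, and computes the limits of the rescaled iterates and of the curvature estimate.

We show that none of these steps is needed.
The gradient norm obeys a one-step bound that increases with the curvature estimate when the stepsize is above $\alpha^*$, and decreases with it when the stepsize is below $\alpha^*$.
Comparing this bound with one coordinate of the gradient proves the theorem.
The bound is classical \citep{diaz,nesterov}, and we derive it in two lines.
From \cite{wang} we keep the monotonicity argument showing that the stepsize has a limit, and the comparison of that limit with $\alpha^*$ through the limits of the two estimators.
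Our contribution is the argument that replaces their Lemma~4, along with the exact condition on the initial stepsize, which their statement leaves unspecified.

\subsubsection*{Organization:}
Section~\ref{sec:problem} recalls AdOGD, and Section~\ref{sec:prelim} gives the one-step bound.
The theorem is proved in Section~\ref{sec:main}.
Section~\ref{sec:examples} illustrates its hypotheses, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation:}
The $i$-th coordinate of $v\in\mathbb{R}^n$ is $v^i$, and $\|v\|$ is the Euclidean norm.
All limits are taken as $k\to+\infty$.

\section{Problem Statement}\label{sec:problem}
Consider a quadratic cost with a symmetric positive definite Hessian.
Translations and orthogonal changes of coordinates do not affect the algorithm below, so we may take
\begin{equation}
f(\xi)=\tfrac12\xi^\top\Lambda\xi,\qquad
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),
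\end{equation}
with $0<\mu=\lambda_1\le\dots\le\lambda_n=L$.
Given $\xi_0\in\mathbb{R}^n$ and $\alpha_0>0$, AdOGD iterates
\begin{equation}\label{eq:gd}
\xi_{k+1}=\xi_k-\alpha_kg_k,\qquad g_k:=\nabla f(\xi_k)=\Lambda\xi_k,
\end{equation}
where, for $k\ge1$,
\begin{gather}
L_k:=\frac{\|g_k-g_{k-1}\|}{\|\xi_k-\xi_{k-1}\|},\qquad
\alpha_k:=\frac{2}{\hat\mu_k+\hat L_k},\label{eq:rule}\\
\hat\mu_k:=\min_{1\le s\le k}L_s,\qquad
\hat L_k:=\max_{1\le s\le k}L_s.
\end{gather}
The goal is to prove that $\alpha_k\to\alpha^*:=2/(\mu+L)$.

If $\mu=L$, there is nothing to prove: every curvature estimate equals $L$, every computed stepsize equals $\alpha^*$, and the method stops at the minimizer within two steps.
From now on we assume
\begin{equation}\label{eq:standing}
\mu<L,\qquad \xi_0^1\neq0,\qquad \xi_0^n\neq0.
\end{equation}
This asks less of $\xi_0$ than \cite{wang}, who require all its coordinates to be nonzero.

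\section{Preliminaries}\label{sec:prelim}
As long as $g_k\ne0$, equations \eqref{eq:gd} and \eqref{eq:rule} give
\begin{equation}\label{eq:basic}
g_{k+1}^i=(1-\alpha_k\lambda_i)g_k^i,\qquad
L_{k+1}^2=\sum_{i=1}^n\lambda_i^2\,\frac{(g_k^i)^2}{\|g_k\|^2}.
\end{equation}
Thus $L_{k+1}^2$ is a weighted mean of the $\lambda_i^2$.
Hence $\mu\le L_k\le L$, and $\mu<L_1<L$ by \eqref{eq:standing}.
For $k\ge1$ we have $\hat\mu_k\le L_1\le\hat L_k$, so $\mu<1/\alpha_k<L$.
Only the initial step can therefore cancel an extreme coordinate: for $j\in\{1,n\}$,
\begin{equation}\label{eq:alive}
\alpha_0\ne1/\lambda_j\quad\Longrightarrow\quad g_k^j\ne0\ \text{ for all }k.
\end{equation}
This applies to at least one $j$, so AdOGD is defined for all $k$.
The bounded monotone sequences $\hat\mu_k$ and $\hat L_k$ have limits $\overline\mu$ and $\overline L$, and
\begin{equation}\label{eq:limits}
\mu\le\overline\mu\le L_k\le\overline L\le L,\qquad
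\alpha_k\to\hat\alpha:=\frac{2}{\overline\mu+\overline L}.
\end{equation}

Our only tool is the following polynomial, defined for $\alpha>0$:
\begin{align}
p_\alpha(t)&:=(1-\alpha t)^2+\alpha\alpha^*(t-\mu)(L-t)\label{eq:p1}\\
&\phantom{:}=1-\alpha\alpha^*\mu L+\alpha(\alpha-\alpha^*)\,t^2.\label{eq:p2}
\end{align}
The linear terms cancel because $\alpha^*(\mu+L)=2$.
By \eqref{eq:p1}, $p_\alpha(t)\ge(1-\alpha t)^2$ on $[\mu,L]$, with equality at both endpoints.
By \eqref{eq:p2}, $p_\alpha$ is strictly decreasing on $[\mu,L]$ if $\alpha<\alpha^*$, and strictly increasing if $\alpha>\alpha^*$.

\begin{lem}\label{lem:step}
For all $k$, $\|g_{k+1}\|^2\le p_{\alpha_k}(L_{k+1})\,\|g_k\|^2$.
\end{lem}
\begin{pf}
By \eqref{eq:basic}, and since $p_{\alpha_k}(t)$ is affine in $t^2$,
\begin{align*}
\|g_{k+1}\|^2&=\sum_i(1-\alpha_k\lambda_i)^2(g_k^i)^2\\
&\le\sum_ip_{\alpha_k}(\lambda_i)(g_k^i)^2
=p_{\alpha_k}(L_{k+1})\,\|g_k\|^2,
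\end{align*}
as claimed. \qed
\end{pf}

\begin{rem}
Summing the inequalities $(\lambda_i-\mu)(L-\lambda_i)\ge0$ is the device of \cite{diaz}.
Lemma~\ref{lem:step} is also the usual one-step estimate for gradient descent \citep[Section~2.1.5]{nesterov}, written for $g_k$ in place of $\xi_k$.
\end{rem}

\section{Main Results}\label{sec:main}
We can now prove the convergence theorem for AdOGD.

\begin{thm}\label{thm:main}
Under \eqref{eq:standing}, if $\alpha_0\notin\{1/\mu,1/L\}$, then $\alpha_k\to\alpha^*$.
\end{thm}
\begin{pf}
For $j\in\{1,n\}$, \eqref{eq:alive} allows us to define
\[
V_k:=\frac{\|g_k\|^2}{(g_k^j)^2}\ \ge\ 1.
\]
One step multiplies the denominator by $(1-\alpha_k\lambda_j)^2=p_{\alpha_k}(\lambda_j)$, so Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:ratio}
\frac{V_{k+1}}{V_k}\le\frac{p_{\alpha_k}(L_{k+1})}{p_{\alpha_k}(\lambda_j)}.
\end{equation}
Suppose that $\hat\alpha\neq\alpha^*$, and recall \eqref{eq:limits}.
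\begin{description}
\item[Case $\hat\alpha<\alpha^*$.]
Here $\overline\mu+\overline L>\mu+L$, so $\overline\mu>\mu$.
Take $j=1$.
Both $p_{\hat\alpha}$ and, for large $k$, $p_{\alpha_k}$ are nonnegative and strictly decreasing on $[\mu,L]$.
Hence, for large $k$,
\[
\frac{V_{k+1}}{V_k}\le\frac{p_{\alpha_k}(\overline\mu)}{p_{\alpha_k}(\mu)}
\longrightarrow\frac{p_{\hat\alpha}(\overline\mu)}{p_{\hat\alpha}(\mu)}<1.
\]
\item[Case $\hat\alpha>\alpha^*$.]
Here $\overline\mu+\overline L<\mu+L$, so $\overline L<L$.
Take $j=n$.
The polynomials are now strictly increasing, so for large $k$,
\[
\frac{V_{k+1}}{V_k}\le\frac{p_{\alpha_k}(\overline L)}{p_{\alpha_k}(L)}
\longrightarrow\frac{p_{\hat\alpha}(\overline L)}{p_{\hat\alpha}(L)}<1.
\]
\end{description}
In either case $V_k\to0$, which contradicts $V_k\ge1$. \qed
\end{pf}

\begin{rem}
The proof uses nothing about $\lambda_2,\dots,\lambda_{n-1}$ except that they lie in $[\mu,L]$.
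Multiplicities and spectral gaps play no role, and the corresponding coordinates may vanish at any time.
\end{rem}

It remains to compare Theorem~\ref{thm:main} with the original statement, which does not mention $\alpha_0$.
Our condition on $\alpha_0$ is implicit in the proof of \cite{wang}, because their Lemma~4 needs nonzero coordinates after the initial step.
The next proposition shows that the conclusion always fails at the two excluded values.
Theorem~\ref{thm:main} therefore covers every instance with $\mu<L$ in which the original statement is true.

\begin{prop}\label{prop:sharp}
Under \eqref{eq:standing}, $\alpha_0=1/L$ implies $\hat\alpha>\alpha^*$, and $\alpha_0=1/\mu$ implies $\hat\alpha<\alpha^*$.
\end{prop}
\begin{pf}
We reuse the argument above on a smaller interval.
\begin{description}
\item[Case $\alpha_0=1/L$.]
Let $L'\in(\mu,L)$ be the largest among $L_1$ and the eigenvalues below $L$.
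For $k\ge1$, $g_k^i\neq0$ only if $\lambda_i\le L'$.
Thus $\overline L\le L'$, and Lemma~\ref{lem:step} holds for $k\ge1$ with $L$ and $\alpha^*$ in \eqref{eq:p1} replaced by $L'$ and $\alpha':=2/(\mu+L')$.
The first case in the proof of Theorem~\ref{thm:main} uses only the coordinate $j=1$, which never vanishes by \eqref{eq:alive}.
It now rules out $\hat\alpha<\alpha'$, so $\hat\alpha\ge\alpha'>\alpha^*$.
\item[Case $\alpha_0=1/\mu$.]
Let $\mu'\in(\mu,L)$ be the smallest among $L_1$ and the eigenvalues above $\mu$.
In the same way, the second case of that proof applies on $[\mu',L]$ with $j=n$.
It gives $\hat\alpha\le2/(\mu'+L)<\alpha^*$. \qed
\end{description}
\end{pf}

\section{Numerical Examples}\label{sec:examples}
Two examples, both computed exactly, illustrate the hypotheses.

First, let $\Lambda=\operatorname{diag}(1,7)$ and $\xi_0=(7,1)^\top$, so that $\alpha^*=1/4$ and $L_1=5$.
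The excluded value $\alpha_0=1/7$ gives $\xi_1=(6,0)^\top$.
Then $L_k=1$ and $\alpha_k=1/3$ for all $k\ge2$.
The limit differs from $\alpha^*$ although no coordinate of $\xi_0$ is zero.

Second, let $\Lambda=\operatorname{diag}(1,5,7)$ and $\xi_0=(1,\frac15,\frac17)^\top$.
Again $L_1=5$, so $\alpha_1=1/5$ and the middle coordinate is zero for all $k\ge2$, whatever the value of $\alpha_0$.
The hypothesis of \citet[Lemma~4]{wang} that all coordinates be nonzero thus fails from that time on.
Theorem~\ref{thm:main} still gives $\alpha_k\to1/4$ for every $\alpha_0\notin\{1,1/7\}$.

\section{Conclusion}\label{sec:conclusion}
We have proved that the AdOGD stepsize tends to the optimal constant stepsize by comparing the gradient norm with a single coordinate of the gradient.
The proof requires no description of the limiting behavior of the iterates or of the local estimate $L_k$.
It assumes only that the two extreme coordinates start nonzero and survive the initial step, and the conclusion fails whenever that step cancels one of them.
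We have not obtained a rate for $\alpha_k-\alpha^*$; since \eqref{eq:ratio} holds at every iteration, it may be a useful starting point for that question.

\end{document}
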